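# Two-sided estimates for the rate of convergence of the maximum likelihood estimate of a partially discrete parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. sample comes from a model whose parameter consists of an integer label and an arbitrary nuisance part. Let $Q_n$ be the probability that the likelihood, maximized over the wrong labels, reaches the likelihood of the true parameter. We estimate $Q_n$ from both sides through one random variable $R$, the *reach* of a single observation. No compactness or moment condition is imposed.

If the estimate is strongly consistent in Wald's sense, then $Q_n\ge c\,n\mathbf P(R>2n)$. Moreover, $Q_n$ is then at most a multiple of a large deviation probability for sums of independent copies of $R$, plus an exponentially small term. In every such model the convergence is therefore exponential if and only if $R$ has an exponential moment. Power and stretched exponential rates are characterized in the same way.

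For Vapnik–Chervonenkis models whose wrong labels are Hellinger separated from the truth, consistency need not be assumed. There $Q_n\to0$ if and only if $n\mathbf P(R>n)\to0$. In that case the two sequences agree up to constant factors, a linear change of $n$ and an exponentially small term.

The upper bounds always apply to the error probability of the estimate itself. The lower bounds apply to it, up to an exponentially small term, under a one-sided exponential condition on the true label. We give an application to quasi-Gaussian mixtures.

*Key words and phrases:* maximum likelihood estimate (MLE), discrete parameter, nuisance parameter, contrast function, large deviations, heavy tails, Vapnik–Chervonenkis (VC) class, cluster analysis.

## 1. Introduction. The problem. Notation and definitions.

Let $f_\theta$, $\theta\in\Theta$, be probability densities on a $\sigma$-finite measure space $(X,\mathcal A,\mu)$. Here $\theta=(m,\beta)$, the label $m$ is a non-negative integer, and $\beta$ belongs to an arbitrary set. The variables $\xi_0,\xi_1,\dots$ are independent, with law $P$ and density $f_0=f_{\theta_0}$, where $\theta_0=(0,\beta_0)$. The sample is $\xi_1,\dots,\xi_n$.

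Write $\Theta_0=\{m=0\}$ and $\Theta_1=\{m\ge1\}$. On $\{f_0>0\}$ define the contrast $\eta_\theta=\ln(f_\theta/f_0)\in[-\infty,\infty)$, and put

$$S_n(\theta)=\sum_{i=1}^n\eta_\theta(\xi_i),\qquad M_n=\sup_{\Theta_1}S_n(\theta),\qquad M_n^0=\sup_{\Theta_0}S_n(\theta).\tag{1.1}$$

An MLE of the label is any statistic $\hat\tau_n$ which equals $0$ when $M_n^0>M_n$ and differs from $0$ when $M_n>M_n^0$. We study

$$Q_n=\mathbf P(M_n\ge0),\qquad \hat Q_n=\mathbf P(\hat\tau_n\ne0).\tag{1.2}$$

Since $M_n^0\ge0$, we have $\hat Q_n\le Q_n$.

For finite $\Theta$ the error exponent was found by Choirat and Seri [5]. Ostrovsky, Sirota and Zeldin [20] added a compact nuisance set, assuming that the contrast is continuous and that its supremum norm has all exponential moments. They also asked what happens without these moments, and proposed stretched exponential, power and logarithmic rates. Their i.i.d. examples of these rates have a single alternative $f_1$. In that case Markov's inequality gives $Q_n\le(\int\sqrt{f_0f_1}\,d\mu)^n$, so slow rates are impossible. They do occur with a nuisance parameter, as we show in Section 4.

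Exponential bounds under entropy or regularity conditions are given in [4], [18], [24]. Inequalities for suprema of empirical processes [1], [9] give upper bounds through the envelope $\sup_\theta|\eta_\theta|$, and [19] bounds the tails of location M-estimators through the influence function. All these conditions are sufficient ones. The envelope is already infinite in the normal model with unknown mean and variance.

**Our aim is to find what determines the rate of $Q_n$ in a general model, and in particular a necessary and sufficient condition for the exponential rate.**

The closest necessary and sufficient results that we know concern a single random walk. They are due to Erickson [10] and to Kesten and Maller [16]. For a supremum of walks, the following variable takes the place of Erickson's function. We write $u^\pm=\max(\pm u,0)$.

**Definition.** A point $x$ *outweighs* $x_1,\dots,x_k$ if for some $\theta\in\Theta_1$

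$$\eta_\theta(x)>\sum_{i=1}^k\bigl(1+\eta_\theta^-(x_i)\bigr).\tag{1.3}$$

The *reach* $R\in\{1,2,\dots,\infty\}$ is the least $k\ge1$ such that $\xi_0$ does not outweigh $\xi_1,\dots,\xi_k$.

Only one observation contributes a gain in (1.3). A point which outweighs a collection outweighs each part of it.

For measurability we take $\Theta$ countable. This costs nothing if each density is a pointwise limit of densities with the same label from a fixed countable subfamily, because $M_n$, $M_n^0$ and $R$ are then unchanged. Separable models with densities continuous in $\beta$ are of this kind.

Each of the following conditions is assumed only where it is named.

**(W)** Almost surely $M_n<0$ for all large $n$.

This is strong consistency in the form delivered by the theorems of Wald [22], Kiefer and Wolfowitz [17] and Perlman [21]. It holds whenever $\sum Q_n<\infty$.

**(V)** The sets $\{\eta_\theta>t\}$, $\theta\in\Theta_1$, $t\in\mathbb R$, form a class $\mathcal C$ of VC dimension at most $V$, where $V\ge1$, and

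$$h:=\inf_{\Theta_1}\int\bigl(\sqrt{f_\theta}-\sqrt{f_0}\bigr)^2d\mu>0.$$

**(N)** There is an integer $A\ge1$ with $\mathbf P(M_n^0>An)\le Ce^{-cn}$.

By Chernoff's bound, (N) holds if $\mathbf E\sup_{\Theta_0}(f_\theta/f_0)^\lambda(\xi_1)<\infty$ for some $\lambda>0$.

Throughout, $C$ and $c$ are positive constants independent of $n$, and $P_n$ is the empirical measure. We use three known facts.

**(F1)** ([15].) Let $U_n$ be the average of a bounded measurable function of $k$ observations over all ordered $k$-tuples of distinct indices. For each $u>0$, $\mathbf P(|U_n-\mathbf EU_n|>u)\le Ce^{-cn}$.

**(F2)** ([8, Chapters 12–13], [2].) A class of VC dimension at most $V$ cuts at most $(eN/V)^V$ subsets out of $N\ge V$ points. With suprema over the sets $D$ of the class,

$$\mathbf P\bigl(\sup|P_n(D)-P(D)|>u\bigr)\le8(n+1)^Ve^{-nu^2/32},$$

$$\mathbf P\Bigl(\sup\frac{P(D)-P_n(D)}{\sqrt{P(D)}}>u\Bigr)\le4(2n+1)^Ve^{-nu^2/4}.$$

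**(F3)** (Theorems going back to Cramér, Heyde, A. V. Nagaev and S. V. Nagaev; see [6], [13].) Let $Y,Y_1,\dots$ be i.i.d. and non-negative. Fix $x>0$ and put $p_n=\mathbf P(\sum_{i\le n}(Y_i-\mathbf EY)>xn)$.

- If $Y$ has an exponential moment, then $p_n\le e^{-cn}$.
- If $\mathbf P(Y>t)$ is regularly varying with index $-\alpha<-1$, then $p_n\sim n\mathbf P(Y>xn)$.
- If $\ln\mathbf P(Y>t)\sim-\kappa t^\gamma$ with $\kappa>0$ and $0<\gamma<1$, then $\ln p_n\sim-\kappa(xn)^\gamma$.

## 2. Main result: the rate in an arbitrary consistent model.

**Theorem 2.1.** *Assume (W). Then $\mathbf ER<\infty$. Let $Y,Y_1,Y_2,\dots$ be i.i.d. and integrable, with $\mathbf P(Y>t)\ge\mathbf P(R>t)$ for all $t$; one may take $Y=R$. Then for all $n$*

$$c\,n\,\mathbf P(R>2n)\ \le\ Q_n\ \le\ C\,\mathbf P\Bigl(\sum_{i=1}^n(Y_i-\mathbf EY)>cn\Bigr)+Ce^{-cn}.\tag{2.1}$$

*If (N) also holds, then*

$$c\,n\,\mathbf P(R>2An)-Ce^{-cn}\le\hat Q_n\le Q_n.\tag{2.2}$$

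**Proof.** Condition (W) implies $Q_n\to0$, so the lower bounds follow from Theorem 3.1 below. It suffices to prove the upper bound for large $n$.

We first show that an error requires contrast values which are large relative to the average loss on the sample. A random reordering then turns these values into large reaches of independent observations.

*Step 1. Integrability.* Let $T_0=\min\{n:M_n<0\}$ and $T=\min\{n:M_n<-1\}$. We adapt the duality argument for random walks [11, Chapter XII].

Write $M(i,j]=\sup_{\Theta_1}\sum_{i<t\le j}\eta_\theta(\xi_t)$. Choose $l$ such that $p=\mathbf P(M_n<0\text{ for all }n\ge l)>0$. For $j\ge0$ consider the event

$$\{M(i,jl]\ge0\text{ for all }0\le i<jl\}\cap\{M(jl,jl+n]<0\text{ for all }n\ge l\}.$$

By independence and time reversal, its probability is $p\,\mathbf P(T_0>jl)$. The events with indices $j<j'$ are disjoint, since the first requires $M(jl,j'l]<0$ and the second requires $M(jl,j'l]\ge0$. Hence

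$$\mathbf ET_0\le l\sum_{j\ge0}\mathbf P(T_0>jl)\le l/p.$$

Cut the sequence into i.i.d. blocks by applying the stopping rule $T_0$ repeatedly. The value of $M$ is negative on every block. For some $\delta>0$ it is below $-\delta$ with positive probability. By subadditivity, $T$ has occurred once $\lceil1/\delta\rceil$ such blocks have appeared. Wald's identity gives $a:=\mathbf ET<\infty$.

If $R>k\ge1$, then one $\theta$ makes all the partial sums along $\xi_0,\dots,\xi_k$ positive. Thus $\mathbf P(R>k)\le\mathbf P(T_0>k)$ and $\mathbf ER<\infty$.

*Step 2. An error requires large normalized values.* Put $\varepsilon=1/(10a)$ and fix $\Lambda\ge1$. For $\theta\in\Theta_1$ with $S_n(\theta)>-1$ define

$$y_i=\eta_\theta(\xi_i),\qquad s=1+\frac1n\sum_{i=1}^ny_i^-,\qquad z_i=\min(y_i/s,\,n),\qquad w_i=z_i\mathbf 1\{z_i>\Lambda\}.$$

We have $\sum z_i\ge-1$. This is clear if no $z_i$ equals $n$, and otherwise it follows from $\sum z_i^-\le n$.

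We claim that there are permutation invariant events $G_n$ with $\mathbf P(G_n^c)\le Ce^{-cn}$ on which, for large $n$, every such $\theta$ satisfies

$$\sum_{i=1}^nw_i>\varepsilon n.\tag{2.3}$$

Since $\mathbf ET<\infty$, we can choose $k$ with $(\Lambda k+1)\mathbf P(T>k)<1/8$. Let $U_n$ and $U_n'$ be the averages of $\min(T,k)$ and of $\mathbf 1\{T>k\}$ over all orderings of the sample. Set

$$G_n=\{U_n\le2a,\ (\Lambda k+1)U_n'\le1/4\}.$$

Its complement has exponentially small probability by (F1).

Fix a sample in $G_n$, and suppose that (2.3) fails. The numbers $z_i'=\min(z_i,\Lambda)$ then satisfy $\sum z_i'\ge-1-\varepsilon n$.

Let $\pi$ be a uniform random permutation, and let $T^\pi$ be the value of $T$ for the permuted sequence. Let $\sigma$ be the first $t\le k$ with $y_{\pi(1)}+\dots+y_{\pi(t)}<-1$, and let $\sigma=k$ if there is none. Then $\sigma\le\min(T^\pi,k)$, and

$$\sum_{i\le\sigma}z'_{\pi(i)}\le-\frac{1+y^-_{\pi(1)}}{2s}+(\Lambda k+1)\mathbf 1\{T^\pi>k\}.\tag{2.4}$$

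Indeed, if the level $-1$ is crossed by time $k$, the stopped sum of the $y$'s is at most $-\max(1,y^-_{\pi(1)})$, and $z_i'\le y_i/s$. If it is not crossed, then $T^\pi>k$ and $y^-_{\pi(1)}\le1$, while the left side is at most $\Lambda k$.

The mean over $\pi$ of the right side of (2.4) is at most $-1/2+1/4=-1/4$. On the other hand, for $i\le k$,

$$\mathbf E_\pi\bigl[z'_{\pi(i)}\mid\pi(1),\dots,\pi(i-1)\bigr]\ge-\frac{1+\varepsilon n+\Lambda k}{n-k}.$$

Since $\sigma$ is a stopping time with $\mathbf E_\pi\sigma\le2a$, the mean of the left side is at least $-2a(1+\varepsilon n+\Lambda k)/(n-k)$. This tends to $-1/5$, a contradiction for large $n$. The claim is proved.

*Step 3. Independent reaches.* Note that $\varepsilon$ does not depend on $\Lambda$. Choose an integer $b\ge8\mathbf EY\ge8$, and choose $\Lambda$ so that

$$\mathbf E[Y;\,Y>\Lambda/4]\le\varepsilon/64.$$

Put $r=\lceil n/b\rceil$. For large $n$ we have $r\le n/4$ and $n\ge3br/4$.

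Regard $\xi_{r+1},\xi_{r+2},\dots$ as a queue. Let $R_1$ be the reach of $\xi_1$ against this queue, and remove the $R_1$ terms examined. Let $R_2$ be the reach of $\xi_2$ against the rest, and continue up to $R_r$. By the strong Markov property these are independent copies of $R$. Define

$$B_n=\Bigl\{\sum_{i\le r}R_i>\frac n4\Bigr\}\cup\Bigl\{\sum_{i\le r}R_i\mathbf 1\{R_i>\Lambda/4\}\ge\frac{\varepsilon n}{16b}\Bigr\}.$$

We show that

$$\mathbf P(\{M_n\ge0\}\cap G_n)\le3b\,\mathbf P(B_n).\tag{2.5}$$

Fix a sequence in $\{M_n\ge0\}\cap G_n$ and a $\theta\in\Theta_1$ with $S_n(\theta)>-1$. Permute the first $n$ terms by a uniform $\pi$. By exchangeability it is enough to show that the permuted sequence lies in $B_n$ with probability at least $1/(3b)$.

The $n$ positions can be covered by $b$ sets of size $r$. By (2.3), one of these sets carries $w$-mass at least $\varepsilon n/b$. By symmetry, therefore,

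$$\Sigma:=\sum_{i\le r}w_{\pi(i)}\ge\varepsilon n/b$$

with probability at least $1/b$. Condition on values $\pi(1),\dots,\pi(r)$ for which this holds.

For $i\le r$ let $I_i$ be the indicator of the event

$$\{R_1+\dots+R_{i-1}>n/4\}\cup\{R_i>w_{\pi(i)}/4\}.$$

We check that $I_i=1$ with probability at least $1/2$. Suppose that $R_1+\dots+R_{i-1}\le n/4$, and condition on the terms already removed. At least $n/2$ of the first $n$ terms remain in the queue, in uniformly random order. The average of $1+y^-$ over them is at most $2s$.

Put $j=\lfloor w_{\pi(i)}/4\rfloor\le n/4$. If $j=0$, then $I_i=1$. If $j\ge1$, Markov's inequality shows that, with probability at least $1/2$, the sum of $1+y^-$ over the next $j$ terms is less than $4js\le y_{\pi(i)}$. In that case $R_i\ge j+1$, so $I_i=1$.

Thus $\sum_{i\le r}w_{\pi(i)}I_i$ lies in $[0,\Sigma]$ and has mean at least $\Sigma/2$. It is therefore at least $\Sigma/4$ with probability at least $1/3$.

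On this event, suppose that $\sum R_i\le n/4$. Then every $i$ with $w_{\pi(i)}I_i>0$ has $R_i>w_{\pi(i)}/4>\Lambda/4$, and these $R_i$ add up to at least $\Sigma/16$. So $B_n$ occurs in either case, which proves (2.5).

*Step 4. Conclusion.* The event $B_n$ is increasing in each $R_i$, so we may replace $R_i$ by $Y_i$.

The first event in $B_n$ gives $\sum_{i\le r}Y_i>\frac32r\,\mathbf EY$. On the second, the sum of the variables $Y_i\mathbf 1\{Y_i>\Lambda/4\}$ exceeds its mean by at least $\varepsilon r/32$. By (F1), the sum of the bounded variables $Y_i\mathbf 1\{Y_i\le\Lambda/4\}$ falls $\varepsilon r/64$ below its mean only with exponentially small probability. With $c_1=\varepsilon/(128b)$ we obtain

$$\mathbf P(B_n)\le\mathbf P\Bigl(\sum_{i\le r}(Y_i-\mathbf EY)>2c_1n\Bigr)+Ce^{-cn}.$$

For large $n$ the independent sum $\sum_{r<i\le n}(Y_i-\mathbf EY)$ exceeds $-c_1n$ with probability at least $1/2$. Hence the last probability is at most $2\mathbf P(\sum_{i\le n}(Y_i-\mathbf EY)>c_1n)$. Together with (2.5), this proves (2.1). $\square$

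**Corollary 2.1.** *Assume (W). Let $0<\gamma<1$, and let $\ell$ be regularly varying with index $-\alpha<-1$.*

1. *$Q_n$ decreases exponentially if and only if $\mathbf Ee^{\lambda R}<\infty$ for some $\lambda>0$.*
2. *$Q_n\le Ce^{-cn^\gamma}$ for some $C,c$ if and only if $\mathbf Ee^{\lambda R^\gamma}<\infty$ for some $\lambda>0$. If $-\ln\mathbf P(R>n)\asymp n^\gamma$, then $-\ln Q_n\asymp n^\gamma$.*
3. *$Q_n=O(n\ell(n))$ if and only if $\mathbf P(R>n)=O(\ell(n))$. If $\mathbf P(R>n)\asymp\ell(n)$, then $Q_n\asymp n\ell(n)$.*

*Under (N) the same statements hold for $\hat Q_n$.*

**Proof.** The necessity statements and the lower bounds follow from the left sides of (2.1) and (2.2). For the upper bounds, choose $Y$ with tail asymptotic to $Ce^{-\lambda t}$, $Ce^{-\lambda t^\gamma}$ or $C\ell(t)$, and apply (F3). $\square$

**Remark 2.1.** Exponential decrease of $Q_n$ implies (W). So in any model, $Q_n$ decreases exponentially if and only if (W) holds and $R$ has an exponential moment.

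## 3. Non-asymptotic estimates.

### A. Lower bound.

**Theorem 3.1.** *In any model, for all integers $n,A\ge1$,*

$$\mathbf P(M_n>An)\ge\frac{n\,\mathbf P(R>2An)}{4+2n\,\mathbf P(R>An)}.\tag{3.1}$$

*If the left side tends to zero for some $A$, then $n\mathbf P(R>n)\to0$, and so the denominator is bounded.*

**Proof.** Let $q_k(x)$ be the probability that $x$ outweighs $k$ independent observations. Splitting these observations into two groups gives $q_{2k}\le q_k^2$.

Put $p=\mathbf P(M_n>An)$ and $g(x)=\mathbf P(M_n>An\mid\xi_1=x)$. If $\xi_1$ outweighs $\xi_2,\dots,\xi_{An+1}$, then $M_n>An$. Hence $q:=q_{An}\le g$.

The variables $g(\xi_i)-p$ are the projections of $\mathbf 1\{M_n>An\}-p$ on $n$ mutually orthogonal subspaces. Bessel's inequality gives $\mathbf E(g(\xi_1)-p)^2\le p/n$.

Considering separately the cases $q\ge2p$ and $q<2p$, we get $q^2\le4(g-p)^2+2pq$. Therefore

$$\mathbf P(R>2An)\le\mathbf Eq^2(\xi_0)\le\frac{4p}n+2p\,\mathbf P(R>An),$$

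which is (3.1).

With $u_n=n\mathbf P(R>An)$, this reads $u_{2n}\le\mathbf P(M_n>An)(8+4u_n)$. If the probability tends to zero, then $u_{2n}\le1+u_n/2$ for large $n$. So $u_{2^j}$ is bounded, and the same inequality shows that it tends to zero. Monotonicity of the tail gives $n\mathbf P(R>n)\to0$. $\square$

The lower bounds in Theorem 2.1 follow, because $Q_n\ge\mathbf P(M_n>An)$ and

$$\hat Q_n\ge\mathbf P(M_n>An)-\mathbf P(M_n^0>An).\tag{3.2}$$

### B. Upper bound.

In VC models one can construct estimators which need no moment conditions, by replacing the logarithm with a bounded function [3]. The next theorem shows how far the logarithm itself can misbehave.

**Theorem 3.2.** *Assume (V), and put $d=\lceil96V/h\rceil$. There is $c(h)>0$, depending only on $h$, with the following property. Outside an event of probability at most $\delta_n=9(n+1)^Ve^{-c(h)n}$, for all $\theta\in\Theta_1$,*

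$$S_n(\theta)\le8V\max_{i\le n}\eta_\theta^+(\xi_i)-\frac h6\sum_{i=1}^n\bigl(1+\eta_\theta^-(\xi_i)\bigr).\tag{3.3}$$

*Consequently*

$$Q_n\le\mathbf P\Bigl(M_n>-\frac{hn}{12}\Bigr)\le d\,n\,\mathbf P\Bigl(R>\Bigl\lfloor\frac{n-1}d\Bigr\rfloor\Bigr)+\delta_n.\tag{3.4}$$

Combining (3.1), (3.2) and (3.4) gives the following result, in which the tail of $R$ may be arbitrary.

**Corollary 3.1.** *Assume (V). Then $Q_n\to0$ if and only if $n\mathbf P(R>n)\to0$, and in that case*

$$c\,n\,\mathbf P(R>2n)\le Q_n\le C\,n\,\mathbf P(R>cn)+Ce^{-cn}.\tag{3.5}$$

*The conclusions of Corollary 2.1 hold without assuming (W). Under (N) all this is true for $\hat Q_n$, with the lower bound in the form (2.2).*

**Remark 3.1.** If $P(\eta_\theta\ge0)>0$ for some $\theta\in\Theta_1$, then $Q_n\ge e^{-Cn}$. So the exponential term cannot be omitted in general.

**Proof of Theorem 3.2.** For $0<p<1$, let $\rho_j(p)$ be the probability that $j$ independent observations lie in a common set $D\in\mathcal C$ with $P(D)\le p$. We first show that

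$$\rho_j(p)\le45^jp^{j/2},\qquad j\ge2V.\tag{3.6}$$

We use a long second sample, as in [7]. Extend the $j$ observations to $N=\lceil j/p\rceil\le2j/p$ observations. Given a set $D$ as above, the expected number of new points in $D$ is at most $j$. So with probability at least $1/2$ the set contains at most $3j$ of the $N$ points.

A uniformly chosen $j$-subset lies in a given subset of at most $3j$ points with probability at most $(3j/N)^j\le(3p)^j$. By exchangeability and (F2),

$$\rho_j(p)\le2(eN/V)^V(3p)^j\le2(3e^2)^jp^{j-V}.$$

Here we used $(2ej/V)^V\le e^{2j}$. This proves (3.6).

Choose $b=2^{l_0}$ so that $45\sum_{l\ge l_0}e^{-2^l/4}\le h/64$. Let $\bar\eta_\theta$ be $\eta_\theta$ truncated to $[-2,b]$, so that

$$\eta_\theta=\bar\eta_\theta+(\eta_\theta-b)^+-(\eta_\theta+2)^-.$$

*The bounded part.* Truncation from below preserves a negative mean, as in [24]. Indeed $\max(u,-2)\le2(e^{u/2}-1)$, and so $\mathbf E\bar\eta_\theta(\xi_1)\le-h$. Also $\bar\eta_\theta=-2+\int_{-2}^b\mathbf 1\{\eta_\theta>t\}\,dt$. Apply (F2) with $u=h/(4b+8)$. Outside the exceptional event,

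$$\sum_{i=1}^n\bar\eta_\theta(\xi_i)\le-\frac{3hn}4\qquad\text{for all }\theta\in\Theta_1.$$

*The upper part.* For $l\ge l_0$ let $I_l(\theta)=\{i\le n:2^l<\eta_\theta(\xi_i)\le2^{l+1}\}$. Then

$$\sum_i(\eta_\theta(\xi_i)-b)^+\le\sum_l2^{l+1}|I_l(\theta)|.$$

The levels with $|I_l(\theta)|<2V$ contribute at most $8V\max_i\eta_\theta^+(\xi_i)$, by summing a geometric series. Let $W$ be the supremum over $\theta$ of the contribution of the other levels.

Since $\mathbf Ee^{\eta_\theta(\xi_1)}\le1$, the points indexed by $I_l(\theta)$ lie in a common set of $\mathcal C$ of probability at most $e^{-2^l}$. Bound the supremum by the sum over all families of disjoint index sets $I_l$, each empty or of size at least $2V$. Independence and (3.6) give

$$\mathbf Ee^{W/8}\le\sum_{(I_l)}\prod_l\bigl(45e^{-2^l/4}\bigr)^{|I_l|}\le\Bigl(1+45\sum_{l\ge l_0}e^{-2^l/4}\Bigr)^n\le e^{hn/64}.$$

Thus $W\le hn/4$ outside an event of probability at most $e^{-hn/64}$.

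Adding the parts, we obtain

$$S_n(\theta)\le8V\max_i\eta_\theta^+(\xi_i)-\sum_i\Bigl(\frac h2+(\eta_\theta(\xi_i)+2)^-\Bigr).$$

Since $h\le2$ and $1+u^-\le3+(u+2)^-$, this implies (3.3).

Now suppose that (3.3) holds and $S_n(\theta)>-hn/12$. Then for some $i$

$$\eta_\theta(\xi_i)>\frac1d\sum_{j=1}^n\bigl(1+\eta_\theta^-(\xi_j)\bigr).$$

For each $i$, fix in advance $d$ disjoint groups of $\lfloor(n-1)/d\rfloor$ other indices. The point $\xi_i$ outweighs at least one of its groups. A union bound gives (3.4). $\square$

### C. Evaluation of the reach.

The uniform version of Erickson's function [10] is

$$J(x)=\sup\Bigl\{\frac t{\mathbf E\min(1+\eta_\theta^-(\xi_1),\,t)}:\ \theta\in\Theta_1,\ t=\eta_\theta(x)>0\Bigr\},\qquad\sup\emptyset=0.$$

**Proposition 3.1.** *In any model, for $k\ge1$,*

$$\tfrac12P(J>2k)\le\mathbf P(R>k)\le P\Bigl(\sup_{\Theta_1}\eta_\theta>k\Bigr).\tag{3.7}$$

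*Under (V), also $q_k(x)\le4(2k+1)^Ve^{-k/(8J(x))}$. In particular, if (V) holds and $P(J>t)=t^{-\alpha+o(1)}$ with $\alpha>1$, then $Q_n=n^{1-\alpha+o(1)}$.*

**Proof.** The right inequality in (3.7) is immediate from (1.3).

Fix $x$ with $J(x)>0$; otherwise $q_k(x)=0$. For $t=\eta_\theta(x)>0$ put $\varphi_\theta=\min((1+\eta_\theta^-)/t,1)$. Then (1.3) says exactly that $\sum_{i\le k}\varphi_\theta(x_i)<1$. If $J(x)>2k$, some $\varphi_\theta$ has mean below $1/(2k)$, and Markov's inequality gives $q_k(x)\ge1/2$.

Under (V), apply the second inequality of (F2) to the complements of the sets of $\mathcal C$, with $u^2=1/(2J(x))$. Outside an event of the stated probability, all these sets satisfy $P_k(D)\ge P(D)/2-u^2/2$.

Every $\varphi_\theta$ has mean at least $1/J(x)$. Integrating over its level sets gives $\sum_{i\le k}\varphi_\theta(\xi_i)\ge k/(4J(x))$. This excludes (1.3) if $k\ge4J(x)$. For smaller $k$ the bound exceeds $1$.

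Hence, for each $p$ and large $k$, $\mathbf P(R>k)\le P(J>k/(C_p\ln k))+k^{-p}$. The last statement now follows from (3.7) and Corollary 3.1. $\square$

## 4. Examples.

Let $K(\theta)=-\mathbf E\eta_\theta(\xi_1)$ denote the relative entropy.

### A. Compact nuisance set.

Suppose that $\Theta_1$ is a compact metric space, that $f_\theta(x)$ is continuous in $\theta$, and that $0<K(\theta)\le K_*<\infty$ on $\Theta_1$. Then *$Q_n$ decreases exponentially if and only if*

$$\mathbf E\sup_{\Theta_1}(f_\theta/f_0)^\lambda(\xi_1)<\infty\quad\text{for some }\lambda>0.\tag{4.1}$$

Indeed, $\mathbf E\eta_\theta^-(\xi_1)\le K_*+1$, so $J\ge\sup\eta_\theta^+/(K_*+2)$. By (3.7), condition (4.1) is equivalent to an exponential moment of $R$. It also implies (W), by Wald's theorem [22]. Remark 2.1 completes the argument. Thus, for the exponential rate itself, (4.1) is the exact replacement for the moment condition of [20].

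### B. Exact constants.

**Proposition 4.1.** *Assume (V). Suppose that $K(\theta)<\infty$ on $\Theta_1$ and that the variables $\eta_\theta^-(\xi_1)/K(\theta)$ are uniformly integrable. Put $F=\sup_{\Theta_1}\eta_\theta^+/K(\theta)$.*

1. *If $P(F>t)$ is regularly varying with index less than $-1$, then $Q_n\sim nP(F>n)$.*
2. *If $\ln P(F>t)\sim-\kappa t^\gamma$ with $\kappa>0$ and $0<\gamma<1$, then $\ln Q_n\sim-\kappa n^\gamma$.*

**Proof.** We use the classical truncation argument. The functions $g_\theta=\eta_\theta/K(\theta)$ have mean $-1$ and are uniformly integrable. Since $K(\theta)\ge h$, the event $M_n\ge0$ implies $\sup_\theta\sum_ig_\theta(\xi_i)\ge0$.

Given a small $\varepsilon>0$, choose $b$ so that $(F-b)^+$ and all the $(g_\theta+b)^-$ have mean at most $\varepsilon$. By (F2), outside an exponentially small event, the sums of all the $g_\theta$ truncated to $[-b,b]$ are at most $-(1-2\varepsilon)n$. Hence

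$$Q_n\le Ce^{-cn}+\mathbf P\Bigl(\sum_{i\le n}(F(\xi_i)-b)^+\ge(1-2\varepsilon)n\Bigr).$$

Apply (F3) and let $\varepsilon\to0$. This gives both upper bounds.

For the lower bounds put $p_n=P(F>(1+\varepsilon)n)$, so that $np_n\to0$. When $F(\xi_i)>(1+\varepsilon)n$, choose $\theta$, depending only on $\xi_i$, with $g_\theta(\xi_i)>(1+\varepsilon)n$.

The weak law of large numbers holds uniformly over a uniformly integrable family. So the other $n-1$ terms add up to at least $-(1+\varepsilon)n$ with probability $1-o(1)$. Bonferroni's inequality gives $Q_n\ge(1-o(1))np_n-(np_n)^2$. Let $\varepsilon\to0$. $\square$

### C. Power, stretched exponential and logarithmic rates.

We use a moving peak, in the manner of Ferguson [12]. Let $f_0=1$ on $(0,1)$. Let $g=3/2$ on $(0,1/2]$ and $g=1/2$ on $(1/2,1)$. Take a positive, continuous, strictly decreasing $\psi$ on $(0,1/4]$ with $\psi(0+)=\infty$. For rational $\beta\in(0,1/4]$ put

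$$f_{(1,\beta)}(x)=(1-\beta)g(x)+e^{\psi(\beta)}\,\mathbf 1\{\beta<x<\beta+\beta e^{-\psi(\beta)}\}.$$

The level sets are intervals, and $f_{(1,\beta)}\le1/2$ on $(1/2,1)$. So (V) holds. Also $\eta_\theta^-<1$, and $K(1,\beta)\to K:=\frac12\ln\frac43$ as $\beta\to0$.

Large values of the contrast occur only on the peak, where they equal $\psi(\beta)+o(1)$. Thus for small $\varepsilon$ and large $t$,

$$\psi^{-1}((K+\varepsilon)t)\le P(F>t)\le(1+\varepsilon)\,\psi^{-1}((K-\varepsilon)t).$$

Moreover $P(\sup\eta_\theta>2k)\le\mathbf P(R>k)\le P(\sup\eta_\theta>k)$. Proposition 4.1 and Corollary 3.1 now give the three kinds of rate proposed in [20]:

- If $\psi(\beta)=\beta^{-1/\alpha}$ with $\alpha>1$, then $Q_n\sim K^{-\alpha}n^{1-\alpha}$.
- If $\psi(\beta)=(\ln(1/\beta))^{1/\gamma}$ with $0<\gamma<1$, then $\ln Q_n\sim-(Kn)^\gamma$.
- If $\psi^{-1}(t)=1/(t\ln t)$ for large $t$, then $Q_n\asymp1/\ln n$.

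### D. The sum in Theorem 2.1 is needed.

Let $f_0=1$ on $(0,1)$, and put $t_1=10$, $t_{j+1}=\lceil e^{t_j^3}\rceil$. Let $\psi=t_j$ on an interval of length $t_j^{-3}$, and $\psi=-1$ elsewhere. The intervals are disjoint and accumulate only at $0$.

For a finite union $S$ of rational intervals with $\int_Se^\psi<1$, let $f_S=e^\psi$ on $S$ and $f_S=c_Se^{\min(\psi,10)}$ off $S$. The normalizing constant $c_S$ is less than $1$, because $\int e^{\min(\psi,10)}>1$. Take these densities as the alternatives.

All the contrasts are at most $\psi$, and equality can be achieved at any finite set of points. Hence $M_n=\sum\psi(\xi_i)$. This is a random walk with negative mean, so (W) holds.

At $n=t_j^2$ an error occurs if $\psi=t_j$ at the first $t_j$ observations. Therefore $Q_n\ge\exp(-\frac32\sqrt n\ln n)$. But for every $c>0$ and large $j$, (3.7) gives $\mathbf P(R>cn)\le2e^{-3n^{3/2}}$. So the upper bound in (3.5) can fail without (V).

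### E. The number of clusters.

Let $g(u)=\omega(u)e^{-u^2/2}$ be a fixed density. Here $\omega$ is either constant, or equal to $c_1|u|^{\alpha_1}$ for $u<0$ and $c_2u^{\alpha_2}$ for $u\ge0$, with $\alpha_1,\alpha_2>0$. The second case is a quasi-Gaussian density in the sense of [20]. Consider the mixtures

$$f(x)=\sum_jp_j\,\sigma_j^{-1}g\bigl((x-a_j)/\sigma_j\bigr).$$

Let $f_0$ be a finite mixture which cannot be written with $k$ or fewer components. Let $\Theta_1$ consist of all mixtures with at most $k$ components whose scales satisfy, for a fixed $L>0$,

$$\ln(1/\sigma_{\min})\le L(1+\sigma_{\max}^{-2}).\tag{4.2}$$

The weights and centres are free. The constraint is much weaker than Hathaway's condition $\sigma_{\min}\ge c\,\sigma_{\max}$ [14]. We claim that

$$\mathbf P(M_n>-cn)\le Ce^{-cn}.\tag{4.3}$$

In particular, if $f_0$ is among the fitted models, a likelihood criterion with non-negative penalty $o(n)$ selects $k$ or fewer clusters with exponentially small probability.

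*Condition (V).* By Wilkie's theorem on the o-minimality of the real exponential field [23], the sets $\{f>e^tf_0\}$ are unions of boundedly many intervals. They therefore form a VC class.

In any sequence of mixtures, along a subsequence, each component either converges to a component of the same form or tends to zero almost everywhere. So $h=0$ would give $f_0$ a representation with at most $k$ components. Hence $h>0$.

*The reach.* Write $\sigma=\sigma_{\max}$, and let $\Delta(y)$ be the distance from $y$ to the nearest centre. Since $g(u)\le Ce^{-u^2/4}$, the constraint gives

$$\ln f(y)\le C+L\sigma^{-2}-\Delta(y)^2/(4\sigma^2).$$

Fix $k+1$ intervals, at mutual distances at least $2\sqrt{8L}$, on which $f_0$ is bounded below by a positive constant. For every $f$, one of them is at distance at least $\sqrt{8L}$ from all the centres. For $y$ in that interval and any $x$,

$$\eta_\theta(x)-\eta_\theta^-(y)\le\eta_\theta(x)+\eta_\theta(y)\le C-\ln f_0(x).$$

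So $R>n$ forces either one of the intervals to contain none of $\xi_1,\dots,\xi_n$, or $-\ln f_0(\xi_0)>n-C$. Both events have exponentially small probability, the second because $\int\sqrt{f_0}<\infty$. Now (4.3) follows from (3.4).

*No envelope is available when $k\ge2$.* Let $\delta$ be the range of the sample. Place a component of scale $e^{-L/\sigma^2}$ with its peak at $\xi_1$. Place a component of scale $\sigma$ at distance $\delta$ from the sample, so that the sample lies on a side where $\omega>0$. As $\sigma\to0$, the log-likelihood is at least $(L-4n\delta^2)\sigma^{-2}-O(1)$.

Thus $M_n=\infty$ with positive probability for every $n$. Even conditions on blocks of a fixed number of observations, as in [17] and [21], fail here. The same construction shows that the order $\sigma_{\max}^{-2}$ in (4.2) is sharp: if $L$ is replaced by a function of $\sigma_{\max}$ which is unbounded near zero, then $M_n=\infty$ almost surely.

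## 5. Concluding remarks.

**Other contrasts and continuous parameters.** The proofs of Theorems 2.1 and 3.1 never use that $e^{\eta_\theta}$ is a ratio of densities. They hold for any countable family of measurable functions with values in $[-\infty,\infty)$. They therefore cover misspecified likelihoods and M-estimators. One may also take for $\Theta_1$ the complement of a fixed neighbourhood of $\theta_0$.

**What is not determined.** In the exponential case we decide whether the rate is exponential, but we do not compute the exponent. Without (N), an extreme observation may raise the likelihood of the true label too, and we have only the upper bounds for $\hat Q_n$. Overestimation of the number of clusters is not covered, since for nested models both (W) and the separation in (V) fail.
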